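\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Ht}{\mathscr{H}_\tau}
\newcommand{\Bt}{\mathscr{B}_\tau}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

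\begin{document}

\title{Solvability and Almost Sure Optimality for Indefinite Ergodic Linear-Quadratic Problems with Random Periodic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ergodic linear-quadratic control on the two-sided Wiener space with bounded random periodic matrix coefficients. The control may enter the diffusion, and the weights may have any sign. We prove that four properties are equivalent: the value is finite for all square-integrable random periodic inhomogeneous terms; the problem is solvable for all such terms; the system is stabilizable and the quadratic cost over one period is coercive on the random periodic solutions of the homogeneous state equation; the stochastic Riccati equation has a stabilizing random periodic solution. When they hold, we give the value and all optimal controls explicitly. Under stabilizability alone, we characterize the value and the solvability for fixed inhomogeneous terms, and show that the value is an almost sure lower bound for the upper average cost along trajectories of bounded mean energy. If in addition the weights are uniformly positive definite, the optimal feedback is almost surely optimal among all adapted controls with locally square-integrable paths.
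\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) problems are among the few stochastic control problems that can be solved by an explicit feedback law. Their ergodic version models a system that runs for a long time and is judged by its cost per unit time. When the environment is both seasonal and uncertain, it is natural to take the coefficients to be random periodic in the sense of Zhao and Zheng \cite{zz} and Feng, Zhao and Zhou \cite{fzz}.

The stochastic LQ theory goes back to Wonham \cite{wo}. For random coefficients, Bismut \cite{bi} found that the Riccati equation is a backward stochastic differential equation (BSDE), and Tang \cite{ta1,ta2} solved it on a finite horizon under the standard positivity conditions. Chen, Li and Zhou \cite{clz} showed that the control weight may be indefinite when the diffusion is controlled. Sun, Xiong and Yong \cite{sxy} treated the finite horizon indefinite problem with random coefficients under uniform convexity; see Zhang, Yang and Meng \cite{zym} for degenerate problems. For the indefinite ergodic problem with constant coefficients, Mei, Wei and Yong \cite{mwy} gave sufficient conditions for finiteness and solvability.

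Ergodic LQ problems with random coefficients were studied by Guatteri and Masiero \cite{gm1,gm2}, who identified the optimal cost in the stationary case. Our starting point is the work of Wu and Zhang \cite{wz}. They assume that the coefficients are bounded and random periodic, that the diffusion is uncontrolled, that the weights are uniformly positive definite and that a bounded stabilizing feedback exists. Their main result \cite[Theorem 5.5]{wz} gives the optimal controls among bounded random periodic feedbacks, and they leave indefinite weights for future work. Recently Lin and Touzi \cite{lt} allowed a controlled diffusion, open-loop controls, general averaging kernels and coefficients that need not be periodic. They assume uniform stabilizability and a running cost $\ip{Q_tx}{x}+|u|^2$ with $Q$ uniformly positive definite. In these works on random coefficients, positivity and stabilizability serve as sufficient conditions, and optimality is understood in expectation.

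In this paper we determine the exact conditions in the random periodic case. The matrix coefficients are bounded, the diffusion may be controlled, and all coefficients may depend on the entire past of a two-sided Brownian motion. A control is admissible if the second moments of state and control, integrated over a period, stay bounded. We obtain three results.

First, the problem is finite for all square-integrable random periodic inhomogeneous terms if and only if the system is stabilizable and the quadratic cost over \emph{one period} is coercive on random periodic solutions of the homogeneous state equation. This is also equivalent to solvability for all such terms, and to the existence of a stabilizing random periodic solution of the stochastic Riccati equation. The value and the optimal controls are then explicit (Theorem \ref{main}). In particular, the optimal feedback and the value formula of \cite{wz} remain valid when positive definiteness is replaced by this coercivity (Corollary \ref{closedloop}). Second, under stabilizability alone, we determine the value and give a necessary and sufficient condition for solvability for each fixed choice of the inhomogeneous terms (Theorem \ref{fixed}). Third, under stabilizability alone, the value is almost surely a lower bound for the upper limit of the average cost along any trajectory of bounded mean energy. If the weights are also uniformly positive definite, as in \cite{wz,lt}, the bound holds for the lower limit and for every adapted control with locally square-integrable paths, and the optimal feedback attains it (Theorem \ref{pathwise}).

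The link between coercivity and stabilizing Riccati solutions is classical; see Yakubovich \cite{ya} for deterministic periodic systems and Damm and Jacob \cite{dj} for a time domain formulation. However, deterministic trajectories of period $\tau$ do not suffice to test coercivity (Example \ref{ex2}). Our main new tool is a periodization with random signs taken from the remote past, in the spirit of Calder\'on's transference \cite{ca}. It shows that random periodic trajectories do suffice, and it also gives the necessity of stabilizability. To construct the Riccati solution we adapt the dynamic programming method of \cite{ta2,sxy}. The regularization in Theorem \ref{fixed} follows \cite{sly,mwy}. Almost sure optimality of LQ regulators is known for constant and for Markov switching coefficients \cite{pr,gam}. Our proof borrows the use of bounded test functions from the ergodic control of diffusions \cite{abg}, but needs no Markov structure.

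Section 2 introduces the assumptions and the basic estimates. Section 3 is about the periodization. In Section 4 we formulate the control problem and solve the stochastic Riccati equation and its companion linear BSDE. Section 5 contains the solvability criteria and the optimal controls, and Section 6 treats almost sure optimality.

\section{Stabilizability and random periodic coercivity}

Let $\Omega=\{\omega\in C(\R;\R^d):\omega(0)=0\}$ carry the completed Wiener measure $\mathbb P$. Let $W$ be the coordinate process and $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Denote by $\F_t$ the completed $\sigma$-field generated by the increments of $W$ on $(-\infty,t]$, and put $\E_t=\E(\cdot|\F_t)$. Recall that $\bigcap_t\F_t$ is trivial, that $\theta_t$ is ergodic for $t>0$, and that local martingales on $[s,\infty)$ are represented by stochastic integrals with respect to $W$. All processes are progressively measurable, and $c$ denotes a constant that may vary.

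Fix $\tau>0$ and set $(Uf)_t=f_{t-\tau}\circ\theta_\tau$. A process $f$ on $\R$ is \emph{$\tau$-random periodic} if $Uf=f$. We write
\[
\ip fg_\tau=\E\int_0^\tau\ip{f_t}{g_t}\d t,\qquad
|f|_k^2=\E\int_{k\tau}^{(k+1)\tau}|f_t|^2\d t,\qquad
\|f\|_{s,\infty}^2=\E\int_s^\infty|f_t|^2\d t,
\]
and $\|f\|_\tau=|f|_0$. Note that $|U^lf|_k=|f|_{k-l}$. Let $\Ht$ be the Hilbert space of $\tau$-random periodic processes with $\|f\|_\tau<\infty$, and $\Bt$ the subspace of bounded ones. The space of values will be clear from the context.

The state $X$ in $\R^n$ and the control $u$ in $\R^m$ satisfy
\begin{equation}\label{state}
\d X_t=(A_tX_t+B_tu_t+b_t)\d t+(C_tX_t+D_tu_t+\sigma_t)\d W_t.
\end{equation}
Here $C$, $D$, $\sigma$ and all integrands of $\d W$ have $d$ components. A product of two such objects, or of one with $\d W$, is summed over the components; for example $D^\top KC=\sum_i(D^i)^\top KC^i$. With $z=(X,u)$, the running cost is
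\[
F(t,z)=\ip{M_tz}{z}+2\ip{p_t}{z},\qquad
M=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix},\qquad p=\begin{pmatrix}q\\\rho\end{pmatrix}.
\]
The following condition is in force throughout.

\begin{ass}
\textbf{(H1)} $A,B,C,D,Q,S,R\in\Bt$, and $Q,R$ are symmetric.
\end{ass}

\begin{defn}
Let $b,\sigma$ be square integrable on $I'\times\Omega$ for every compact subinterval $I'$ of an interval $I$. A \emph{pair} on $I$ with forcing $(b,\sigma)$ is a process $z=(X,u)$ with the same integrability such that $X$ is continuous and solves \eqref{state}. It is \emph{homogeneous} if $b=\sigma=0$. A pair on $[0,\infty)$ is \emph{mean-square bounded} if $\sup_{k\ge0}|z|_k<\infty$.
\end{defn}

On a subinterval $I'$ of length $\tau$, the supremum of $|X|$ is at most its mean plus the oscillation of $X$. Doob's inequality therefore gives
\begin{equation}\label{sup}
\E\sup_{t\in I'}|X_t|^2\le c\,\E\int_{I'}\big(|z_t|^2+|b_t|^2+|\sigma_t|^2\big)\d t.
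\end{equation}
So on a compact interval of length at least $\tau$, the triples $(z,b,\sigma)$ solving \eqref{state} form a closed, hence weakly closed, subspace of $L^2$.

For $b,\sigma\in\Ht$, let $\cP(b,\sigma)$ be the closed affine set of pairs in $\Ht$ with forcing $(b,\sigma)$, and put $\cP_0=\cP(0,0)$. Let $\cZ_s$ be the Hilbert space of homogeneous pairs on $[s,\infty)$ with $\|z\|_{s,\infty}<\infty$, and $\cZ_s^0=\{z\in\cZ_s:X_s=0\}$. By \eqref{sup}, $\E|X_T|^2\to0$ as $T\to\infty$ for $z\in\cZ_s$. The next two conditions are assumed only where stated.

\begin{ass}
\textbf{(H2)} (Stabilizability.) For every $\xi\in L^2(\F_0;\R^n)$ there is $z\in\cZ_0$ with $X_0=\xi$.

\noindent\textbf{(H3)} (Random periodic coercivity.) There is $\delta>0$ such that $\ip{Mz}{z}_\tau\ge\delta\|z\|_\tau^2$ for all $z\in\cP_0$.
\end{ass}

\begin{rmk}\label{compare}
In \cite{wz,lt} the filtration starts at time $0$. Random periodic coefficients of that kind extend to $\R$ by periodicity and are a special case of ours. The stabilizability assumption of either paper gives elements of $\cZ_0$ that start from the unit vectors $e_1,\dots,e_n$ and are independent of $\F_0$. Their linear combinations with $\F_0$-measurable coefficients give (H2). The positivity assumptions of both papers imply $M\ge\delta I$, and hence (H3).
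\end{rmk}

Condition (H3) is much weaker than pointwise positivity.

\begin{exam}
Take $n=m=\tau=1$, $d=2$, $A=-1$, $B=C=S=0$ and $(D^1,D^2)=(1,0)$. Let $Q$ depend only on $W^2$, and put $K_t=\E_t\int_t^\infty e^{-2(r-t)}Q_r\d r$. Every $u\in\Ht$ is the control of one $z\in\cP_0$, and It\^o's formula gives
\[
2\|X\|_\tau^2=\|u\|_\tau^2,\qquad \ip{Mz}{z}_\tau=\ip{(R+K)u}{u}_\tau.
\]
So (H3) holds exactly when $R+K$ is uniformly positive. For instance, let $R=-1$, let $Q_t=16$ in the first half of each period, and let $Q_t=-1+\frac12\sin(W^2_t-W^2_{t-2})$ in the second half. Then $K\ge\frac{8}{e+1}-\frac34>\frac54$. Thus (H3) holds although $M$ is negative definite half of the time.
\end{exam}

We first show by Datko's argument \cite{da} that (H2) gives exponential decay.

\begin{lem}\label{decay}
Assume {\rm(H2)}. There are $c,\lambda>0$ with the following properties.

{\rm(a)} For all $s\in\R$ and $\xi\in L^2(\F_s;\R^n)$, some $z\in\cZ_s$ satisfies $X_s=\xi$ and
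\[
\E\int_s^\infty e^{\lambda(t-s)}|z_t|^2\d t\le c\,\E|\xi|^2.
\]

{\rm(b)} For all $b,\sigma\in\Ht$, some $z\in\cP(b,\sigma)$ satisfies $\|z\|_\tau\le c\|(b,\sigma)\|_\tau$.
\end{lem}
\begin{proof}
(a) The map $z\mapsto X_0$ from $\cZ_0$ to $L^2(\F_0;\R^n)$ is bounded and onto. By the open mapping theorem, for $s=0$ we can choose $z$ with $\|z\|_{s,\infty}^2\le c_0\E|\xi|^2$. Shifting gives this for $s\in\tau\mathbb Z$. Using $u=0$ up to the next multiple of $\tau$ gives it for all $s$, with a larger $c_0$.

Put $T=4c_0$. There is a deterministic $s_1\in[s+T,s+2T]$ with $\E|X_{s_1}|^2\le\frac14\E|\xi|^2$. Restart from $(s_1,X_{s_1})$ and repeat. Piece number $k\ge0$ ends by time $s+2T(k+1)$ and has squared norm at most $c_04^{-k}\E|\xi|^2$. So the concatenation works with $e^{2\lambda T}=2$.

(b) Let $z=0$ before time $0$. Solve \eqref{state} with $u=0$ on $[0,\tau]$, and continue after $\tau$ by (a). This is a pair on $\R$ with forcing $(b,\sigma)1_{[0,\tau)}$, and $\sum_k|z|_k\le c\|(b,\sigma)\|_\tau$. The sum $\sum_{k\in\mathbb Z}U^kz$ is the required pair.
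\end{proof}

We shall also need a weak form of random periodic It\^o equations. Let $\mathcal T$ be the linear space of $\R^n$-valued processes $y$ with $\d y=\alpha\,\d t+\beta\,\d W$ and $y,\alpha,\beta\in\Bt$.

\begin{lem}\label{weak}
Let $Y,f,Z\in\Ht$ satisfy $\ip Y\alpha_\tau+\ip fy_\tau+\ip Z\beta_\tau=0$ for all $y\in\mathcal T$. Then $Y$ agrees almost everywhere with a continuous process satisfying $\d Y=f\,\d t+Z\,\d W$.
\end{lem}
\begin{proof}
Let $G$ be a bounded smooth $\R^n$-valued function of finitely many increments of $W$, with bounded derivatives. By the Clark--Ocone formula, $\mu_t=\E_tG$ satisfies $\d\mu=h\,\d W$ with $h$ bounded. For $s\in\R$ and $\varphi\in C_c^\infty(s,\infty)$, the locally finite sum $y=\sum_kU^k(\varphi\mu)$ belongs to $\mathcal T$. Since $\theta_\tau$ preserves $\mathbb P$, the hypothesis becomes
\[
\E\int_s^\infty\big(\varphi'\ip\mu Y+\varphi\ip\mu f+\varphi\ip hZ\big)\d t=0.
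\]
By It\^o's formula, the same identity holds with $\Xi_t=\int_s^tf\,\d r+\int_s^tZ\,\d W$ in place of $Y$. As $Y-\Xi$ is adapted, subtraction gives $\E\ip{G}{\int\varphi'(Y-\Xi)\d t}=0$. Such $G$ are dense in $L^2$, so $\int\varphi'(Y-\Xi)\d t=0$ a.s. Letting $\varphi$ run through a countable dense family shows that, almost surely, $Y-\Xi$ is a.e.\ constant on $(s,\infty)$.
\end{proof}

\section{Random periodization of solutions to the state equation}

Call a process $f$ \emph{summable} if it vanishes for $t<0$ and $\sum_k|f|_k<\infty$. Let
\[
\chi_k=\operatorname{sgn}\big(W^1_{k\tau}-W^1_{(k-1)\tau}\big),\qquad k\in\mathbb Z.
\]
These are independent symmetric signs, $\chi_k$ is $\F_{k\tau}$-measurable, and $\chi_k\circ\theta_\tau=\chi_{k+1}$. For summable $f$ and $j\ge0$, define
\[
\Pi_jf=\sum_{k\in\mathbb Z}U^k(\chi_{-j}f)=\sum_{k\in\mathbb Z}\chi_{k-j}U^kf.
\]
Each term is adapted, and the series converges absolutely in every seminorm $|\cdot|_l$. Hence $\Pi_jf\in\Ht$.

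\begin{lem}\label{periodize}
Let $f,g$ be summable, $h\in\Ht$ and $G\in\Bt$. Then
\begin{align}
\ip{h}{\Pi_jg}_\tau&=\E\int_0^\infty\chi_{-j}\ip{h_t}{g_t}\d t,\label{unfold}\\
\lim_{j\to\infty}\ip{G\Pi_jf}{\Pi_jg}_\tau&=\E\int_0^\infty\ip{G_tf_t}{g_t}\d t.\label{isometry}
\end{align}
\end{lem}
\begin{proof}
Since $U^kh=h$, we have $\ip{h}{U^k(\chi_{-j}g)}_\tau=\E\int_{-k\tau}^{(1-k)\tau}\chi_{-j}\ip hg\d t$. Summing over $k$ gives \eqref{unfold}. Taking $h=G\Pi_jf$, we obtain
\[
\ip{G\Pi_jf}{\Pi_jg}_\tau=\sum_{k\in\mathbb Z}\E(\chi_{-j}\chi_{k-j}Y_k),\qquad Y_k=\int_0^\infty\ip{GU^kf}{g}\d t,
\]
where $\sum_k\E|Y_k|\le c\sum_k|f|_k\sum_l|g|_l<\infty$. For $k\ne0$, the product $\chi_{-j}\chi_{k-j}$ has mean zero and is $\F_{(|k|-j)\tau}$-measurable. So the $k$-th term is bounded in absolute value by $\E|\E_{(|k|-j)\tau}Y_k-\E Y_k|$. This tends to $0$ as $j\to\infty$, by backward martingale convergence and the triviality of $\bigcap_t\F_t$. By dominated convergence, only the term $\E Y_0$ remains.
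\end{proof}

The first consequence is that coercivity over one period passes to half-lines.

\begin{prop}\label{halfline}
Assume {\rm(H2)} and {\rm(H3)}. Then, for all $s\in\R$ and $z\in\cZ_s^0$,
\[
\E\int_s^\infty\ip{M_tz_t}{z_t}\d t\ge\delta\|z\|_{s,\infty}^2.
\]
\end{prop}
\begin{proof}
After extending $z$ by zero and shifting by a multiple of $\tau$, we may take $s=0$. Suppose first that $z$ is summable. Since $X_0=0$ and $\chi_{-j}$ is $\F_0$-measurable, $\chi_{-j}z$ is a homogeneous pair on $\R$. Hence $\Pi_jz\in\cP_0$, and the inequality follows from (H3) and \eqref{isometry}.

For general $z$, replace its part after time $T$ by the pair of Lemma \ref{decay}(a) starting from $X_T$. The new pair is summable. It converges to $z$ in $\cZ_0$ as $T\to\infty$, because $\E|X_T|^2\to0$.
\end{proof}

The second consequence is that stabilizability cannot be avoided.

\begin{prop}\label{necessity}
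Fix $x\in\R^n$. Suppose that for all $b,\sigma\in\Ht$ there is a mean-square bounded pair with forcing $(b,\sigma)$ and $X_0=x$. Then {\rm(H2)} holds.
\end{prop}
\begin{proof}
\emph{Step 1. For every $b\in\Ht$ there is $z\in\cP(b,0)$ with $\|z\|_\tau\le c\|b\|_\tau$.}
Take a mean-square bounded pair $z$ with forcing $(b,0)$. Then $z^N=\frac1N\sum_{k=N+1}^{2N}U^{-k}z$ is a pair on $[-N\tau,\infty)$ with the same forcing. For $l\ge-N$,
\[
|z^N|_l\le\sup_k|z|_k,\qquad |Uz^N-z^N|_l\le\frac2N\sup_k|z|_k.
\]
A diagonal subsequence converges weakly on every bounded interval, and the limit lies in $\cP(b,0)$. The bound follows from the open mapping theorem for the projection $(z,b)\mapsto b$ on the closed space $\{(z,b):z\in\cP(b,0)\}$.

\emph{Step 2. For every summable $f$ there is a pair $z$ on $[0,\infty)$ with forcing $(f,0)$ and $\|z\|_{0,\infty}\le c\|f\|_{0,\infty}$.}
The initial state is not prescribed here. Choose $z^j\in\cP(\Pi_jf,0)$ by Step 1. By \eqref{isometry}, $\limsup_j\|z^j\|_\tau\le c\|f\|_{0,\infty}$. The process $\chi_{-j}z^j$ is a pair on $[0,\infty)$ with forcing $(\chi_{-j}\Pi_jf,0)$. By Lemma \ref{periodize}, $\chi_{-j}\Pi_jf\to f$ weakly on bounded subintervals of $[0,\infty)$. So along a subsequence, $\chi_{-j}z^j$ converges in the same sense to a pair $z$ with forcing $(f,0)$. For square-integrable $g$ supported in a bounded subinterval of $[0,\infty)$, Lemma \ref{periodize} gives
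\[
\E\int_0^\infty\ip zg\d t=\lim_j\ip{z^j}{\Pi_jg}_\tau\le c\|f\|_{0,\infty}\|g\|_{0,\infty}.
\]
This proves the bound on $z$.

\emph{Step 3. For every $\xi\in L^2(\F_0;\R^n)$ there is a homogeneous pair with $X_0=\xi$ and $\sup_{k\ge0}|z|_k^2\le c\,\E|\xi|^2$.}
Let $\mu_t=\E_t(\xi+x)$, and take $\varphi\in C_c^\infty(-\tau,\tau)$ with $\varphi(0)=1$. The process $\widetilde X=\sum_kU^k(\varphi\mu)$ satisfies $\widetilde X_0=\xi+x$ and $\d\widetilde X=\alpha\,\d t+\beta\,\d W$ with $\alpha,\beta\in\Ht$. Thus $(\widetilde X,0)\in\cP(\alpha-A\widetilde X,\beta-C\widetilde X)$. Subtract a mean-square bounded pair with this forcing and initial state $x$. The difference is homogeneous, is mean-square bounded and starts from $\xi$. Homogeneous mean-square bounded pairs form a Banach space under $\sup_k|z|_k$, so the open mapping theorem gives the bound.

\emph{Step 4.} Take $z$ from Step 3 and put $\psi(t)=(1-t/(N\tau))^+$. Then $\psi z$ is a pair with forcing $(f,0)$, where $f=\psi'X$ and $\|f\|_{0,\infty}^2\le cN^{-1}\E|\xi|^2$. Let $z'$ be the pair of Step 2 for this $f$. By \eqref{sup}, $\E|X'_0|^2\le cN^{-1}\E|\xi|^2$. Fix $N$, independently of $\xi$, so that $cN^{-1}\le\frac14$.

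Now $\psi z-z'$ belongs to $\cZ_0$, starts from $\xi-X_0'$, and has squared norm at most $c_N\E|\xi|^2$. Repeat the construction with $X_0'$ in place of $\xi$, and so on. The resulting series converges geometrically in $\cZ_0$, and its sum starts from $\xi$.
\end{proof}

\section{Stabilizing random periodic solutions to stochastic Riccati equations}

We now formulate the control problem. We call $(b,\sigma,q,\rho)\in\Ht$ the \emph{data}. Let $\cU_0$ be the set of controls with $\int_0^T|u_t|^2\d t<\infty$ a.s.\ for all $T$. For $x\in\R^n$ and $u\in\cU_0$, let $X$ solve \eqref{state} with $X_0=x$. The admissible set $\cU(x)$ consists of those $u$ for which $z=(X,u)$ is a mean-square bounded pair. Put
\[
\mathcal E(x,u)=\liminf_{T\to\infty}\frac1T\,\E\int_0^TF(t,z_t)\d t,\qquad V(x)=\inf_{u\in\cU(x)}\mathcal E(x,u),
\]
with $\inf\emptyset=+\infty$. Note that $\mathcal E(x,u)$ is finite for $u\in\cU(x)$.

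\medskip
\noindent\textbf{Problem (LQE).} Find $\bar u\in\cU(x)$ such that $\mathcal E(x,\bar u)=V(x)$.
\medskip

The problem is \emph{finite} at $x$ if $V(x)\in\R$, and \emph{solvable} at $x$ if such a $\bar u$ exists. We shall compare it with the minimization of the one-period cost
\[
J(z)=\frac1\tau\big(\ip{Mz}z_\tau+2\ip pz_\tau\big),\qquad z\in\cP(b,\sigma).
\]

For symmetric matrices $K$ and $L=(L^1,\dots,L^d)$, write
\begin{gather*}
\cQ=KA+A^\top K+C^\top KC+LC+C^\top L+Q,\\
\cS=B^\top K+D^\top KC+D^\top L+S,\qquad \cR=R+D^\top KD.
\end{gather*}
The stochastic Riccati equation is
\begin{equation}\label{sre}
\d K_t=-\big(\cQ_t-\cS_t^\top\cR_t^{-1}\cS_t\big)\d t+L_t\d W_t,\qquad t\in\R,
\end{equation}
and its feedback gain is $\Theta^0=-\cR^{-1}\cS$. When $D\neq0$ the gain involves $L$ and need not be bounded. However, for any gain $\Theta$ with locally square-integrable paths, substituting $u=\Theta X+v$ in \eqref{state} gives a linear equation driven by continuous semimartingales. It has a unique global solution, and its fundamental matrix is invertible at all times \cite[Chapter V]{pro}.

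\begin{defn}
A solution $(K,L)\in\Bt\times\Ht$ of \eqref{sre}, with $K$ continuous and $\cR$ uniformly positive definite, is \emph{stabilizing} if there is $c$ with the following property. For all $s\in\R$, $\xi\in L^2(\F_s;\R^n)$ and $v$ with $\|v\|_{s,\infty}<\infty$, the solution of the homogeneous state equation with $X_s=\xi$ and $u=\Theta^0X+v$ satisfies
\begin{equation}\label{stab}
\|z\|_{s,\infty}^2\le c\big(\E|\xi|^2+\|v\|_{s,\infty}^2\big).
\end{equation}
\end{defn}

If $v=0$, then $a(t)=\|z\|_{t,\infty}^2$ satisfies $a(t)\le c\,\E|X_t|^2\le-ca'(t)$ a.e. Hence
\begin{equation}\label{expo}
\|z\|_{t,\infty}^2\le ce^{-(t-s)/c}\,\E|\xi|^2,\qquad t\ge s.
\end{equation}
In what follows, $\simeq$ means equality up to the differential of a continuous local martingale.

\begin{prop}\label{riccati}
Equation \eqref{sre} has a stabilizing solution if and only if {\rm(H2)} and {\rm(H3)} hold. This solution is unique, and there is $c$ such that, for all bounded stopping times $\nu$,
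\begin{equation}\label{bmo}
\E_\nu\int_\nu^{\nu+\tau}|L_t|^2\d t\le c.
\end{equation}
\end{prop}
\begin{proof}
Suppose that $(K,L)$ is stabilizing. Taking $v=0$ in \eqref{stab} gives (H2). For any solution of the homogeneous state equation, It\^o's formula gives
\begin{equation}\label{square0}
\d\ip{KX}X+\ip{Mz}z\d t\simeq\ip{\cR v}v\d t,\qquad v=u-\Theta^0X.
\end{equation}
If $z$ is a pair, we may integrate and take expectations. Indeed, along a localizing sequence the left side converges by \eqref{sup} and dominated convergence, and the right side by monotone convergence.

For $z\in\cP_0$ this yields $\ip{Mz}z_\tau=\ip{\cR v}v_\tau$, so $v\in\Ht$. Applying \eqref{stab} to $v1_{[0,N\tau]}$ gives $N\|z\|_\tau^2\le c(\E|X_0|^2+N\|v\|_\tau^2)$. Letting $N\to\infty$ proves (H3). For $z\in\cZ_s$, the same identity yields
\begin{equation}\label{value}
\E\ip{K_s\xi}\xi=\min\Big\{\E\int_s^\infty\ip{Mz}z\d t:\ z\in\cZ_s,\ X_s=\xi\Big\},\qquad \xi\in L^2(\F_s;\R^n).
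\end{equation}
This determines $K$, and hence $L$.

Conversely, assume (H2) and (H3).

\emph{Step 1. The value matrix.} By Lemma \ref{decay} and Proposition \ref{halfline}, the problem on the right of \eqref{value} has a unique minimizer $z^{s,\xi}$. It is characterized by
\begin{equation}\label{orth}
\E\int_s^\infty\ip{Mz^{s,\xi}}{z'}\d t=0\quad\text{for all }z'\in\cZ_s^0.
\end{equation}
It is linear in $\xi$, and $\|z^{s,\xi}\|_{s,\infty}^2\le c\,\E|\xi|^2$ uniformly in $s$. By \eqref{orth}, $z^{s,a\xi}=az^{s,\xi}$ for bounded $\F_s$-measurable scalars $a$. So the matrix $\mathbf z^s$ with columns $z^{s,e_i}$ satisfies $\E_s\int_s^\infty|\mathbf z^s|^2\d t\le c$, and $z^{s,\xi}=\mathbf z^s\xi$. Define
\[
K_s=\E_s\int_s^\infty(\mathbf z^s)^\top M\mathbf z^s\d t.
\]
Then $|K_s|\le c$ and \eqref{value} holds. Uniqueness of minimizers gives $K_{s+\tau}=K_s\circ\theta_\tau$.

Applying \eqref{value} to $1_Gz$ with $G\in\F_s$, we get $\E_s\int_s^\infty\ip{Mz}z\d t\ge\ip{K_sX_s}{X_s}$ for $z\in\cZ_s$, with equality for minimizers. Any homogeneous pair can be continued from any time by a minimizer. By \eqref{orth}, every tail of a minimizer is a minimizer. It follows that
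\[
\Gamma_t^z=\ip{K_tX_t}{X_t}+\int_s^t\ip{Mz}z\d r,\qquad t\ge s,
\]
is a submartingale for every homogeneous pair on $[s,\infty)$, and a martingale for $z=z^{s,\xi}$.

\emph{Step 2. Semimartingale decomposition.} The function $t\mapsto\E\Gamma_t^z$ is right-continuous. To see this, let $z'=z^{t,X_t}$. As $r\downarrow t$,
\[
\E\ip{K_rX_r'}{X_r'}=\E\int_r^\infty\ip{Mz'}{z'}\d r'\longrightarrow\E\ip{K_tX_t}{X_t},
\]
while $X_r-X_r'\to0$ in $L^2$ and $K$ is bounded. Hence $\Gamma^z$ has a c\`adl\`ag modification.

Let $\Phi$ solve $\d\Phi=A\Phi\,\d t+C\Phi\,\d W$ with $\Phi_s=I$. Take $z=(\Phi y,0)$, polarize in $y\in\R^n$ and invert $\Phi$. This shows that $K$ has a modification which is a bounded c\`adl\`ag semimartingale. By martingale representation, its canonical decomposition can be written as
\[
\d K=-\cQ\,\d t+\d N+L\,\d W,
\]
where $N$ is symmetric, predictable and of finite variation, and $L$ has locally square-integrable paths. For any solution of the homogeneous state equation,
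\begin{equation}\label{fv}
\d\Gamma^z\simeq\ip{\d N\,X}X+\big(2\ip{\cS X}u+\ip{\cR u}u\big)\d t.
\end{equation}
By uniqueness of the Doob--Meyer decomposition, the right side is a nonnegative measure for every pair, and it vanishes for minimizers.

The choice $z=(\Phi y,0)$ with $y\in\mathbb Q^n$ shows that $\d N\ge0$. Let $\dot N$ be the density of the absolutely continuous part of $N$. Next take $X_s=y\in\mathbb Q^n$ and $u\equiv a\in\mathbb Q^m$. Then $X_t=\Phi_ty+\Psi_ta$ for a matrix process $\Psi$, so $(y,a)\mapsto(X_t,a)$ extends to a linear bijection of $\R^{n+m}$. Therefore
\begin{equation}\label{lmi}
\begin{pmatrix}\dot N&\cS^\top\\\cS&\cR\end{pmatrix}\ge0\qquad \d t\otimes\d\mathbb P\text{-a.e.}
\end{equation}
In particular, the right side of \eqref{fv} is nonnegative for every control with locally square-integrable paths.

\emph{Step 3. Identification of the drift.} The weight $M-\frac\delta2I$ also satisfies (H3). Let $K'$ be its value matrix. Then $K'\le K$ by \eqref{value}, and \eqref{lmi} for $K'$ gives
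\[
\cR\ge R+D^\top K'D\ge\tfrac\delta2I.
\]
So $\Theta^0$ is well defined and has locally square-integrable paths. By \eqref{lmi} and $\d N\ge0$, the measure $\d N^0=\d N-\cS^\top\cR^{-1}\cS\,\d t$ is nonnegative. The right side of \eqref{fv} equals
\[
\ip{\d N^0X}X+\ip{\cR(u-\Theta^0X)}{u-\Theta^0X}\d t,
\]
and both terms vanish for minimizers. Hence the state part $\mathbf X$ of $\mathbf z^s$ is the fundamental matrix of the closed-loop equation, and $\mathbf X^\top\d N^0\,\mathbf X=0$. As $\mathbf X$ is invertible, $\d N^0=0$. Thus $K$ is continuous and solves \eqref{sre} on $[s,\infty)$. Since $s$ is arbitrary, we obtain a solution on $\R$. The process $L$ is random periodic because $K$ is.

\emph{Step 4. Estimates.} Choose $\kappa$ with $\widetilde K=K+\kappa I\ge0$. We have $\operatorname{tr}(\widetilde K\cS^\top\cR^{-1}\cS)\ge0$ and $|\cQ|\le c(1+|L|)$. So the drift of the bounded process $|\widetilde K|^2$ is at least $\frac12|L|^2-c$. Localization gives \eqref{bmo}, and $L\in\Ht$.

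Finally, let $u=\Theta^0X+v$ and $X_s=\xi$. Subtracting \eqref{fv} for $K'$ from \eqref{square0}, we find a continuous local martingale $\mathcal M$ with $\mathcal M_s=0$ such that
\[
\ip{(K_t-K_t')X_t}{X_t}+\frac\delta2\int_s^t|z|^2\d r\le\ip{(K_s-K_s')\xi}\xi+\int_s^t\ip{\cR v}v\d r+\mathcal M_t.
\]
The first term is nonnegative. Localization and monotone convergence give \eqref{stab}.
\end{proof}

The data enter through the linear BSDE
\begin{equation}\label{eta}
\begin{aligned}
\d\eta&=-\big(A^\top\eta+C^\top(\zeta+K\sigma)+Kb+L\sigma+q+(\Theta^0)^\top w\big)\d t+\zeta\,\d W,\\
w&=B^\top\eta+D^\top(\zeta+K\sigma)+\rho.
\end{aligned}
\end{equation}

\begin{prop}\label{linear}
Assume {\rm(H2)} and {\rm(H3)}, and let $(K,L)$ be the stabilizing solution of \eqref{sre}. For any data, \eqref{eta} has a unique solution $(\eta,\zeta)\in\Ht\times\Ht$ with $\E\sup_{[0,\tau]}|\eta|^2<\infty$. Moreover, $J$ has a unique minimizer $z^*=(X^*,u^*)$ on $\cP(b,\sigma)$, and
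\[
u^*=\Theta^0X^*+v^0,\qquad v^0=-\cR^{-1}w\in\Ht.
\]
\end{prop}
\begin{proof}
Lemma \ref{decay}(b) and (H3) give a unique minimizer $z^*$. The process $g=(g^x,g^u)=Mz^*+p$ is orthogonal to $\cP_0$. So for $z'\in\cP(b',\sigma')$, the number $\ip g{z'}_\tau$ depends only on $(b',\sigma')$. By Lemma \ref{decay}(b) it is a bounded linear functional of $(b',\sigma')$. Hence there are $Y,Z\in\Ht$ with
\[
\ip g{z'}_\tau=\ip Y{b'}_\tau+\ip Z{\sigma'}_\tau,\qquad z'\in\cP(b',\sigma').
\]
Taking $z'=(0,u')\in\cP(-Bu',-Du')$ for $u'\in\Ht$ gives
\begin{equation}\label{stationary}
B^\top Y+D^\top Z+SX^*+Ru^*+\rho=0.
\end{equation}
Taking $z'=(y,0)\in\cP(\alpha-Ay,\beta-Cy)$ for $y\in\mathcal T$ and using Lemma \ref{weak} gives
\[
\d Y=-(A^\top Y+C^\top Z+QX^*+S^\top u^*+q)\d t+Z\,\d W.
\]
As in \eqref{sup}, $\E\sup_{[0,\tau]}|Y|^2<\infty$. Set
\[
\eta=Y-KX^*,\qquad\zeta=Z-LX^*-K(CX^*+Du^*+\sigma).
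\]
Let $\nu_a=\tau\wedge\inf\{t\ge0:|X_t^*|^2>a\}$. By \eqref{bmo},
\[
\E\int_0^\tau|L|^2|X^*|^2\d t\le\int_0^\infty\E\int_{\nu_a}^\tau|L|^2\d t\,\d a\le c\,\E\sup_{[0,\tau]}|X^*|^2,
\]
so $\zeta\in\Ht$. Equation \eqref{stationary} now reads $\cS X^*+\cR u^*+w=0$, which is the formula for $u^*$. By It\^o's formula, $\eta$ has martingale integrand $\zeta$ and drift
\[
-\big(A^\top\eta+C^\top(\zeta+K\sigma)+Kb+L\sigma+q\big)-\cS^\top(u^*-\Theta^0X^*).
\]
Since $\cS^\top v^0=(\Theta^0)^\top w$, this is \eqref{eta}.

For uniqueness, let $\widehat\eta$ be the difference of two solutions. Let $X$ solve the homogeneous state equation with $u=\Theta^0X$ and $X_s=\xi\in L^2(\F_s;\R^n)$. Then $\ip{\widehat\eta}X$ is a local martingale with integrable supremum on bounded intervals. So $\E\ip{\widehat\eta_s}\xi=\E\ip{\widehat\eta_T}{X_T}$, which tends to $0$ as $T\to\infty$. Thus $\widehat\eta=0$, and the martingale integrands agree as well.
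\end{proof}

\section{Solvability criteria and explicit optimal controls}

We begin with two comparisons between the ergodic cost and the one-period cost.

\begin{lem}\label{realize}
Assume {\rm(H2)}. For any data, $x\in\R^n$ and $z\in\cP(b,\sigma)$, there is $\widetilde u\in\cU(x)$ with $\mathcal E(x,\widetilde u)=J(z)$.
\end{lem}
\begin{proof}
Add to $z$ an element of $\cZ_0$ starting from $x-X_0$. The sum is mean-square bounded and starts from $x$. By the Cauchy--Schwarz inequality, the expected cost on $[0,T]$ changes by $O(\sqrt T)$.
\end{proof}

\begin{prop}\label{complete}
Assume {\rm(H2)} and {\rm(H3)}, fix the data, and put
\begin{equation}\label{V}
V^*=\frac1\tau\,\E\int_0^\tau\Big(-\ip{\cR_t^{-1}w_t}{w_t}+\ip{K_t\sigma_t}{\sigma_t}+2\ip{\eta_t}{b_t}+2\ip{\zeta_t}{\sigma_t}\Big)\d t.
\end{equation}
Let $z$ be a pair on $[0,\infty)$ with forcing $(b,\sigma)$ and $\E|X_T|^2=o(T)$, and let $\Delta=u-\Theta^0X-v^0$. Then, as $T\to\infty$,
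\begin{equation}\label{square}
\frac1T\,\E\int_0^TF(t,z_t)\d t=V^*+\frac1T\,\E\int_0^T\ip{\cR_t\Delta_t}{\Delta_t}\d t+o(1).
\end{equation}
In particular, $J(z^*)=V^*$.
\end{prop}
\begin{proof}
Let $v=u-\Theta^0X$, and let $\Lambda$ be the integrand in \eqref{V}. By \eqref{state}, \eqref{sre} and \eqref{eta},
\begin{align*}
&\d\big(\ip{KX}X+2\ip\eta X\big)+F(t,z)\d t\\
&\qquad\simeq\big(\ip{\cR v}v+2\ip wv+\ip{K\sigma}\sigma+2\ip\eta b+2\ip\zeta\sigma\big)\d t
=\big(\ip{\cR\Delta}\Delta+\Lambda\big)\d t.
\end{align*}
We take expectations as in \eqref{square0}. The process $\Lambda$ is random periodic and integrable over a period, and the boundary terms are $o(T)$. This gives \eqref{square}. For $z=z^*$ we have $\Delta=0$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{main}
Assume {\rm(H1)} and fix $x\in\R^n$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] Problem {\rm(LQE)} is finite at $x$ for all data $(b,\sigma,q,\rho)\in\Ht$.
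\item[\rm(ii)] Problem {\rm(LQE)} is solvable at $x$ for all data $(b,\sigma,q,\rho)\in\Ht$.
\item[\rm(iii)] Conditions {\rm(H2)} and {\rm(H3)} hold.
\item[\rm(iv)] Equation \eqref{sre} has a stabilizing $\tau$-random periodic solution.
\end{enumerate}
Suppose that they hold. Then, for any data, $V(x)=V^*=\min_{\cP(b,\sigma)}J$ with $V^*$ given by \eqref{V}. A control $u\in\cU(x)$ is optimal if and only if
\begin{equation}\label{alloptimal}
\liminf_{T\to\infty}\frac1T\,\E\int_0^T|u_t-\Theta_t^0X_t-v_t^0|^2\d t=0.
\end{equation}
In particular, the feedback control
\begin{equation}\label{feedback}
\bar u=-(R+D^\top KD)^{-1}\Big((B^\top K+D^\top KC+D^\top L+S)\bar X+B^\top\eta+D^\top(\zeta+K\sigma)+\rho\Big)
\end{equation}
is admissible and optimal, and its pair satisfies $\|\bar z-z^*\|_{t,\infty}^2\le ce^{-t/c}\,\E|x-X_0^*|^2$ for $t\ge0$.
\end{thm}
\begin{proof}
Proposition \ref{riccati} gives (iii)$\Leftrightarrow$(iv), and (ii)$\Rightarrow$(i) is clear.

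Assume (iii). By Proposition \ref{linear}, $\bar z-z^*$ solves the homogeneous state equation with feedback $\Theta^0$ and initial state $x-X_0^*$. So \eqref{expo} gives the stated estimate, and $\bar u\in\cU(x)$. By \eqref{sup}, Proposition \ref{complete} applies to every $u\in\cU(x)$. Since $\cR$ is bounded and uniformly positive definite, we obtain $\mathcal E(x,u)\ge V^*$, with equality exactly under \eqref{alloptimal}. This proves (ii) and the remaining assertions.

Assume (i). Then $\cU(x)$ is nonempty for all $b,\sigma\in\Ht$, and Proposition \ref{necessity} gives (H2). Take $b=\sigma=0$ and any $p\in\Ht$. By Lemma \ref{realize}, there is $c_p\in[0,\infty)$ with
\[
a^2\ip{Mz}z_\tau+2a\ip pz_\tau\ge-c_p\qquad\text{for all }a\in\R,\ z\in\cP_0.
\]
Hence $\ip{Mz}z_\tau\ge0$ and $\ip pz_\tau^2\le c_p\ip{Mz}z_\tau$. So the set $\{z\in\cP_0:\ip{Mz}z_\tau\le1\}$ is weakly bounded in $\Ht$. By the uniform boundedness principle it is bounded, and (H3) follows by homogeneity.
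\end{proof}

For particular data, the problem may be solvable without (H3). The next theorem decides when this happens.

\begin{thm}\label{fixed}
Assume {\rm(H1)} and {\rm(H2)}, and fix the data. Then, for every $x$,
\[
V(x)=V:=\inf_{\cP(b,\sigma)}J\in[-\infty,\infty).
\]

{\rm(a)} If $\ip{Mz}z_\tau<0$ for some $z\in\cP_0$, then $V=-\infty$.

{\rm(b)} Otherwise $M+\varepsilon I$ satisfies {\rm(H3)} for every $\varepsilon>0$. Let $V_\varepsilon$ be the value \eqref{V} and $z_\varepsilon$ the random periodic minimizer for this weight. Then $V=\lim_{\varepsilon\downarrow0}V_\varepsilon$, and Problem {\rm(LQE)} is solvable at $x$ if and only if
\[
\sup_{0<\varepsilon\le1}\|z_\varepsilon\|_\tau<\infty.
\]
In that case $z_\varepsilon$ converges in $\Ht$ to the minimizer of $J$ of least norm.
\end{thm}
\begin{proof}
Lemma \ref{realize} gives $V(x)\le V$. In case (a), $J$ is unbounded below along a line in $\cP(b,\sigma)$, so $V(x)=V=-\infty$.

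In case (b), let $u\in\cU(x)$ have pair $z$. Theorem \ref{main} for the weight $M+\varepsilon I$ gives
\begin{equation}\label{chain}
V+\frac\varepsilon\tau\|z_\varepsilon\|_\tau^2\le J(z_\varepsilon)+\frac\varepsilon\tau\|z_\varepsilon\|_\tau^2=V_\varepsilon\le\mathcal E(x,u)+\frac\varepsilon\tau\sup_{k\ge0}|z|_k^2.
\end{equation}
Let $\varepsilon\downarrow0$ and then minimize over $u$. We get $V\le\lim V_\varepsilon\le V(x)$, so the three quantities are equal. If $u$ is optimal, then $V$ is finite and \eqref{chain} gives $\|z_\varepsilon\|_\tau\le\sup_k|z|_k$.

Conversely, let $(z_\varepsilon)$ be bounded. The functional $J$ is convex and continuous on $\cP(b,\sigma)$, and $J(z_\varepsilon)\le V_\varepsilon$. So every weak limit point as $\varepsilon\downarrow0$ minimizes $J$, and Lemma \ref{realize} gives an optimal control. For any minimizer $z'$ of $J$, the minimality of $z_\varepsilon$ implies $\|z_\varepsilon\|_\tau\le\|z'\|_\tau$. Hence the only weak limit point is the minimizer of least norm, and the convergence is strong.
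\end{proof}

We next return to the closed-loop problem of \cite{wz}. There $d=1$ and $D=0$. All coefficients and data are bounded and, for $t\ge0$, adapted to the filtration $\mathbb F^W$ generated by $(W_t)_{t\ge0}$. The controls are $u=\Theta X+v$ with $(\Theta,v)\in\mathbb U$. The set $\mathbb U$ consists of the $\mathbb F^W$-adapted $(\Theta,v)\in\Bt$ whose closed-loop fundamental matrix $\Phi$ satisfies, for some $c,\lambda,\delta'>0$,
\begin{equation}\label{wzstable}
\E|\Phi_t|^2\le ce^{-\lambda t}\quad(t\ge0),\qquad
\E_r\int_r^\infty(\Phi_t\Phi_r^{-1})^\top\Phi_t\Phi_r^{-1}\d t\ge\delta'I\quad(0\le r<\tau).
\end{equation}

\begin{cor}\label{closedloop}
In this setting, assume $\mathbb U\ne\emptyset$ and {\rm(H3)}. Then
\[
\Theta^0=-R^{-1}(B^\top K+S),\qquad v^0=-R^{-1}(B^\top\eta+\rho)
\]
form an element of $\mathbb U$. It is optimal over $\mathbb U$ for every $x$, with value \eqref{V}.
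\end{cor}
\begin{proof}
Remark \ref{compare} gives (H2). For $(\Theta,v)\in\mathbb U$ one has $\sup_t\E|X_t|^2<\infty$ by \cite[Corollary 3.2]{wz}, so these controls lie in $\cU(x)$. By Theorem \ref{main}, it remains to show that $(\Theta^0,v^0)\in\mathbb U$.

Let $s\ge0$ and $\mathscr G=\sigma(W_t:t\ge0)$. Conditioning on $\mathscr G$ integrates out the independent past $\F_0$. It preserves $\cZ_s$ and $\cZ_s^0$, is self-adjoint and commutes with $M$. By \eqref{orth} and uniqueness, it fixes $z^{s,e_i}$. Hence $K$, $L$ and the bounded gain $\Theta^0$ are $\mathbb F^W$-adapted. The first bound in \eqref{wzstable} follows from \eqref{expo} and \eqref{sup}. The second holds for any bounded gain, since It\^o's formula gives $\E_r|\Phi_t\Phi_r^{-1}y|^2\ge e^{-c(t-r)}|y|^2$.

The duality argument at the end of the proof of Proposition \ref{linear} gives
\[
\eta_s=\E_s\int_s^\infty(\Phi_t\Phi_s^{-1})^\top\big(Kb+C^\top K\sigma+L\sigma+q+(\Theta^0)^\top\rho\big)_t\,\d t.
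\]
So $\eta$ is $\mathbb F^W$-adapted. Taking $\xi=1_Ge_i$ with $G\in\F_s$ in \eqref{expo} shows that $\E_s\int_{s+k\tau}^\infty|\Phi_t\Phi_s^{-1}|^2\d t\le ce^{-k\tau/c}$. By \eqref{bmo} and the conditional Cauchy--Schwarz inequality on each period, $\eta$ is bounded. Hence so is $v^0$.
\end{proof}

The pairs in (H3) must be allowed to be random, even for constant coefficients.

\begin{exam}\label{ex2}
Let $\tau=2\pi$ and $\gamma>0$, and consider the homogeneous system
\[
\d X^1=X^2\d t,\qquad \d X^2=(-X^1-X^2+u)\d t,\qquad \ip{Mz}z=|u|^2-\gamma|X^1|^2.
\]
It is stable, and the squared gain from $u$ to $X^1$ at frequency $\omega$ is $(1-\omega^2+\omega^4)^{-1}$. The maximum of this function is $1$ over the integers and $\frac43$ over $\R$. So the inequality in (H3) holds for deterministic $\tau$-periodic pairs whenever $\gamma<1$.

For $\gamma<\frac34$, Plancherel's theorem, applied pathwise on $[0,N\tau]$ with $N\to\infty$, gives (H3). Thus Corollary \ref{closedloop} applies although $Q\le0$. For $\gamma>\frac34$, some $z\in\cZ_0^0$ has negative total cost. By Proposition \ref{halfline}, $M+\varepsilon I$ then fails (H3) for small $\varepsilon>0$. So we are in case (a) of Theorem \ref{fixed}, and $V=-\infty$ for all data. The deterministic test misses this for $\frac34<\gamma<1$.
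\end{exam}

\section{Almost sure optimality}

In this section the data and $x$ are fixed, and the control is any $u\in\cU_0$. No moment condition is imposed on it. We use two standard facts. By Birkhoff's theorem, $\frac1T\int_0^Tf\,\d t\to\frac1\tau\E\int_0^\tau f\,\d t$ a.s.\ for every random periodic $f$ that is integrable over a period. By a time change and the law of large numbers for Brownian motion, every continuous local martingale $\mathcal M$ satisfies
\begin{equation}\label{lln}
\sup_{0\le t\le T}|\mathcal M_t|=o\big(T+\langle\mathcal M\rangle_T\big)\quad\text{a.s.}
\end{equation}
We first complete the square along individual paths.

\begin{prop}\label{expansion}
Assume {\rm(H2)} and {\rm(H3)}. For $u\in\cU_0$, put $\widehat z=z-z^*$ and $I_T=\int_0^T|\widehat z_t|^2\d t$. Then almost surely, as $T\to\infty$,
\begin{equation}\label{pathsquare}
\int_0^TF(t,z_t)\d t=V^*T+\int_0^T\ip{M_t\widehat z_t}{\widehat z_t}\d t+o(T+I_T).
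\end{equation}
\end{prop}
\begin{proof}
With $g=Mz^*+p$ we have $F(t,z)=F(t,z^*)+\ip{M\widehat z}{\widehat z}+2\ip g{\widehat z}$. By Birkhoff's theorem and $J(z^*)=V^*$, it suffices to show that $h=g$ satisfies
\begin{equation}\label{small}
\int_0^T\ip{h_t}{\widehat z_t}\d t=o(T+I_T)\quad\text{a.s.}
\end{equation}
Let $\mathcal N$ be the linear space of all $h\in\Ht$ satisfying \eqref{small}. For any $h\in\Ht$, the Cauchy--Schwarz inequality and Birkhoff's theorem give
\[
\limsup_{T\to\infty}\frac1{T+I_T}\Big|\int_0^T\ip h{\widehat z}\d t\Big|\le\tau^{-1/2}\|h\|_\tau\quad\text{a.s.}
\]
Hence $\mathcal N$ is closed.

The process $\widehat z=(\widehat X,\widehat u)$ solves the homogeneous state equation. Let $\mathcal M_t=\int_0^t(C\widehat X+D\widehat u)\d W$, whose quadratic variation is at most $cI_t$. Then
\[
\widehat X_t=e^{-t}\widehat X_0+\int_0^te^{r-t}\big((A+I)\widehat X+B\widehat u\big)\d r+\mathcal M_t-\int_0^te^{r-t}\mathcal M_r\d r,
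\]
and therefore
\begin{equation}\label{growth}
\sup_{t\le T}|\widehat X_t|\le|\widehat X_0|+cI_T^{1/2}+2\sup_{t\le T}|\mathcal M_t|.
\end{equation}
By \eqref{lln}, $\widehat X_T=o(T+I_T)$ a.s.

For $y\in\mathcal T$, put $h^y=(\alpha+A^\top y+C^\top\beta,\ B^\top y+D^\top\beta)$. It\^o's formula gives
\[
\d\ip y{\widehat X}=\ip{h^y}{\widehat z}\d t+\big(\ip\beta{\widehat X}+\ip y{C\widehat X+D\widehat u}\big)\d W.
\]
Since $y$ and $\beta$ are bounded, this stochastic integral also has quadratic variation at most $cI_T$. So $h^y\in\mathcal N$. By Lemma \ref{weak}, an element of $\Ht$ orthogonal to all $h^y$ lies in $\cP_0$. Thus $\mathcal N^\perp\subset\cP_0$, and $\cP_0^\perp\subset\mathcal N$ because $\mathcal N$ is closed. Since $z^*$ minimizes $J$, we have $g\in\cP_0^\perp$.
\end{proof}

\begin{thm}\label{pathwise}
Assume {\rm(H1)} and {\rm(H2)}, and let $V$ be the value in Theorem \ref{fixed}.

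{\rm(a)} For every $u\in\cU_0$,
\[
\limsup_{T\to\infty}\frac1T\int_0^TF(t,z_t)\d t\ge V\quad\text{a.s.\ on }\ \Omega_u=\Big\{\limsup_{T\to\infty}\frac1T\int_0^T|z_t|^2\d t<\infty\Big\}.
\]

{\rm(b)} If {\rm(H3)} holds, the feedback \eqref{feedback} satisfies $\mathbb P(\Omega_{\bar u})=1$ and $\frac1T\int_0^TF(t,\bar z_t)\d t\to V$ a.s.

{\rm(c)} If $M$ is uniformly positive definite, then for every $u\in\cU_0$,
\[
\liminf_{T\to\infty}\frac1T\int_0^TF(t,z_t)\d t\ge V\quad\text{a.s.}
\]
Moreover, outside a null set, this average tends to $V$ if and only if $\frac1T\int_0^T|z_t-z_t^*|^2\d t\to0$.
\end{thm}
\begin{proof}
For $\bar u$, Theorem \ref{main} gives $I_\infty<\infty$ a.s. So (b) follows from \eqref{pathsquare} and Birkhoff's theorem. In (c), the integral on the right of \eqref{pathsquare} lies between $\delta I_T$ and $cI_T$, which gives both assertions.

We first prove (a) under (H3). On $\Omega_u$ we have $I_T=O(T)$ a.s. By \eqref{pathsquare}, it suffices to show that $G_T=\int_0^T\ip{M\widehat z}{\widehat z}\d t$ satisfies $\limsup_TG_T/T\ge0$ there. For $\ell\in\mathbb N$, let
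\[
\nu=\nu_\ell=\inf\big\{t\ge0:|\widehat X_0|^2+I_t\ge\ell(1+t)\big\}.
\]
Up to a null set, $\Omega_u\subset\bigcup_\ell\{\nu_\ell=\infty\}$. Fix $\ell$ and put
\[
Y_t=1_{\{\nu>0\}}\Big(G_{t\wedge\nu}+\ip{K_{t\wedge\nu}\widehat X_{t\wedge\nu}}{\widehat X_{t\wedge\nu}}\Big).
\]
By \eqref{square0}, $Y$ is a local submartingale. By \eqref{growth} and the Burkholder--Davis--Gundy inequality, $\E\sup_{t\le T}Y_t^2\le c_\ell(1+T)^2$. So $Y$ is a submartingale.

Let $T_k=k!$ and $\xi_k=T_k^{-2}\int_{T_k}^{2T_k}Y_t\d t$. Then $\xi_k$ is $\F_{2T_k}$-measurable and $\sup_k\E\xi_k^2<\infty$. For $k\ge2$,
\[
\E_{2T_{k-1}}\xi_k\ge Y_{2T_{k-1}}/T_k.
\]
The right side has second moment $O(k^{-2})$, so it tends to $0$ a.s. The strong law for martingale differences bounded in $L^2$ then gives $\liminf_N\frac1N\sum_{k\le N}\xi_k\ge0$. Hence $\limsup_k\xi_k\ge0$ a.s. On $\{\nu=\infty\}$ we have $\int_{T_k}^{2T_k}|\widehat X|^2\d t\le\ell(1+2T_k)$, and thus
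\[
\xi_k=T_k^{-2}\int_{T_k}^{2T_k}G_t\d t+O(T_k^{-1}).
\]
On this event, $\limsup_TG_T/T<0$ would force $\limsup_k\xi_k<0$. This proves (a) under (H3).

In general we may assume $V>-\infty$, so that case (b) of Theorem \ref{fixed} applies. Using the result just proved for the weight $M+\varepsilon I$, we get almost surely on $\Omega_u$
\[
\limsup_{T\to\infty}\frac1T\int_0^TF(t,z_t)\d t+\varepsilon\limsup_{T\to\infty}\frac1T\int_0^T|z_t|^2\d t\ge V_\varepsilon\ge V.
\]
Letting $\varepsilon\downarrow0$ along a sequence completes the proof.
\end{proof}

\begin{rmk}
If $M$ is uniformly positive definite, then $F+c|p|^2\ge0$ for some $c$. Part (c) and Fatou's lemma give $\mathcal E(x,u)\ge V$ for all $u\in\cU_0$, so the restriction to $\cU(x)$ is immaterial in that case. In general it cannot be dropped, and neither can the event $\Omega_u$ in (a). For $\d X=(X+u)\d t+\d W$ and $F=u^2$, the stabilizing solution is $K=2$ and $V=2$, while the control $u=0$ has zero cost and an exponentially growing state.
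\end{rmk}

\end{document}
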